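# The Price of SURE Tuning in Non-convex Bridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the posterior mean in Bridge regression with exponent $\alpha\in(0,1)$, with the penalty chosen by minimizing Stein's unbiased risk estimate (SURE), as proposed by Loría and Bhadra (2022). The estimator is smooth and SURE is exactly unbiased, yet we show that this rule is not asymptotically optimal. For an i.i.d. Gaussian design, a dense signal and small $\alpha$, the best fixed penalty attains the Bayes risk, while the SURE-tuned penalty has at least twice that risk, at every signal-to-noise ratio. The same holds for the horseshoe and spike-and-slab priors. The reason is that $\mathrm{SURE}/n$ has a random limit, which we identify through the Poisson–Dirichlet distribution. We also find the exact worst case over designs for every $\alpha\in(0,1)$: when the oracle risk is at most $\rho n$, with $0<\rho\le 1$, the largest risk of the tuned estimator is $(1+\rho+\sqrt{1+4\rho}+o(1))n$. In particular, it can be twice the risk of least squares while the oracle risk is $o(n)$.

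## 1 Introduction

Let $y=\mu+\varepsilon$, where $\mu=X\beta_0$, $X\in\mathbb R^{n\times p}$ and $\varepsilon\sim\mathcal N(0,I_n)$. The Bayesian form of Bridge regression (Polson et al., 2014) gives the coefficients independent priors
$$\pi_\nu(\beta_j)\propto\exp(-\nu|\beta_j|^\alpha),\qquad \nu>0,\quad \alpha\in(0,2],\tag{1}$$
and predicts with $\tilde y_\nu=\mathbb E_\nu[X\beta\mid y]$. Its loss is $L(\nu)=\|\tilde y_\nu-\mu\|^2$. Loría and Bhadra (2022) showed that, under any prior, the risk estimate of Stein (1981) takes the form
$$\mathrm{SURE}(\nu)=\|y-\tilde y_\nu\|^2+2\operatorname{tr}\operatorname{Var}_\nu(X\beta\mid y)-n.\tag{2}$$
We have subtracted $n$ from their expression, so that $\mathbb E\,\mathrm{SURE}(\nu)=\mathbb EL(\nu)$. With the non-convex range $\alpha<1$ in view, they proposed minimizing (2) in place of cross validation.

The proposal is justified if the minimizer $\hat\nu$ predicts about as well as the best fixed $\nu$, called the oracle. Unbiasedness alone does not imply this. We know of three settings with such guarantees:

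1. **Linear estimators.** For $\alpha=2$, tuning is asymptotically optimal under every design (Li, 1986; Kneip, 1994). See also Tibshirani and Rosset (2019) and Cauchois et al. (2021).
2. **Lipschitz estimators.** Bellec and Zhang (2021) prove oracle inequalities for finite Lipschitz families. This covers $\alpha\ge1$, where $\operatorname{Var}_\nu(X\beta\mid y)\preceq I$ by the Brascamp–Lieb inequality.
3. **Separable estimators.** In the $n$-means model, SURE is a sum of independent terms (Donoho and Johnstone, 1995; Xie et al., 2012; Ghosh et al., 2025). Placing the prior on principal components, as in Bhadra et al. (2019), gives the same structure.

None of these covers $\alpha<1$ with a general design. We show that the guarantee is false there, and we measure by how much. The paper has three main results:

1. For Gaussian designs and sparse priors, $\mathrm{SURE}/n$ converges to an explicit nondegenerate random variable, independently at different penalty levels (Theorem 1).
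2. In the same setting, tuning by SURE at least doubles the risk (Theorem 2).
3. For every $\alpha<1$, we obtain the exact worst-case risk as a function of the oracle risk. No family of $e^{o(n)}$ priors has a larger worst case (Theorem 3).

For discontinuous estimators such as best subset selection, the divergence is known to omit the cost of the search (Tibshirani, 2015). That is a bias, whereas (2) has none. Replica calculations predict the mean degrees of freedom and the typical fit of sparse estimators, as well as replica symmetry breaking for non-convex penalties (Sakata, 2016; Nakanishi-Ohno et al., 2016; Bereyhi et al., 2017). Barbier et al. (2021) rigorously treat mismatched regression with a Gaussian prior. To our knowledge, the limit law of SURE and its consequences for tuning are new.

Several tools are borrowed. Theorem 1 follows the picture of the random energy model (Derrida, 1981). Its proof uses identities of the type found by Ghirlanda and Guerra (1998), applied to coupled systems as in Chen and Panchenko (2013), and the greedy encoder of Venkataramanan et al. (2014). Theorem 3 uses isolation by random linear equations, an idea of Valiant and Vazirani (1986).

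Section 2 gives an inequality valid for every prior. Section 3 treats Gaussian designs, and Section 4 treats the worst case. Section 5 discusses the scope of the results. All proofs are in Appendix A.

## 2 A Constraint on Posterior Means under General Priors

Write $\theta=X\beta$ and $r=y-\theta$, and let $\langle\cdot\rangle$ denote posterior expectation. With $V=n^{-1}\operatorname{tr}\operatorname{Var}(\theta\mid y)$, Equation (2) reads
$$\mathrm{SURE}=\langle\|r\|^2\rangle+nV-n.\tag{3}$$
Throughout, $\hat\nu$ is any measurable minimizer of SURE over $\mathcal I_n=[e^{-\sqrt n},e^{\sqrt n}]$. An event is *rare* if its probability is at most $e^{-cn}$ for some $c>0$ and all large $n$.

Besides (1), we consider two other families of independent priors on the $\beta_j$. These are the horseshoe (Carvalho et al., 2010) with global scale $1/\nu$, and the spike-and-slab with a standard Laplace slab and inclusion odds $1/\nu$.

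**Lemma 1.** *Fix $s,A,\eta>0$ and let $y\sim\mathcal N(\mu,sI_n)$, with posteriors still computed under unit noise variance. Define*
$$a=\frac{\langle\|\theta-\mu\|^2\rangle}{n},\qquad b=\frac{(y-\mu)^T(\langle\theta\rangle-\mu)}{sn}.$$
*For any family of $e^{o(n)}$ priors, outside a rare event, every member with $a\le A$ satisfies*
$$a\ge b+sb^2-\eta.\tag{4}$$
*The same holds simultaneously over $\nu\in\mathcal I_n$ for each of the three families above, uniformly when $p$, $1/\alpha$, $\|\mu\|$ and $\max|X_{ij}|$ are at most $e^{\sqrt n}$.*

Appendix A.1 contains the proof. In expectation, (4) follows from Stein's identity. The point is that it holds with high probability even when $V$ does not concentrate, so it can be applied at $\hat\nu$.

## 3 SURE for Bridge Regression with a Gaussian Design

Fix a signal-to-noise ratio $M>0$ and consider the random effects model
$$X_{ij}\overset{iid}{\sim}\mathcal N(0,1/n),\qquad \beta_0\sim\mathcal N\big(0,(Mn/p)I_p\big),\tag{5}$$
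with $X$, $\beta_0$ and $\varepsilon$ independent. Assume that $p/n\to\infty$ and that $p$ is at most polynomial in $n$. Put
$$\Lambda=\log(p/n),\qquad s=1+M,\qquad \kappa=M/(1+M).$$
The Bayes risk for estimating $\mu$ is $(\kappa+o(1))n$.

Only one feature of the prior will matter. We say that a sequence of symmetric priors $\pi$ on $\mathbb R$ has *level* $D$ if
$$\int\min(t^2,1)\,\pi(dt)\le e^{-D\Lambda+o(\Lambda)},\qquad \pi(dt)\ge e^{-D\Lambda-o(\Lambda)}dt\ \text{ on }[-\Lambda^{2/3},\Lambda^{2/3}].\tag{6}$$
For the Bridge prior, we let $\alpha=\alpha_n$ satisfy
$$\limsup\alpha\Lambda<2-\log3,\qquad \log(1/\alpha)=o(\Lambda).\tag{7}$$

**Lemma 2.** *For the Bridge prior under (7), the horseshoe and the spike-and-slab, there is $D_0>1$ such that every $D\in(1,D_0)$ is the level of $\pi_{\nu_n}$ for some $\nu_n\in\mathcal I_n$.*

This is proved in Appendix A.2. Next we describe a single posterior draw. Let $S=\{j:|\beta_j|>1/\Lambda\}$. Let $\beta_S$ agree with $\beta$ on $S$ and vanish elsewhere, and let $P_S$ project onto the span of the columns $X_S$.

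**Lemma 3.** *Assume (5), and let the prior have level $D\in(1,s)$. There is a constant $C$ such that, for every $\eta>0$, the following hold outside an event that is rare under the joint law of the data and a posterior draw:*
$$|S|\le Cn/\Lambda,\qquad \|\beta_{S^c}\|^2+\|X\beta_{S^c}\|^2\le\eta n,$$
$$\|X_S^TX_S-I\|_{\mathrm{op}}\le\eta,\qquad \big|\|y-P_Sy\|^2-Dn\big|\le\eta n,\qquad \|X\beta_S-P_Sy\|^2\le\eta n.$$

The proof is in Appendix A.3. Thus a posterior draw is essentially a least squares fit on $o(n)$ columns, with residual sum of squares $Dn$. By (3), SURE is then determined by how the posterior divides its mass among such fits.

For $m\in(0,1)$, let $B_i\sim\mathrm{Beta}(1-m,im)$ be independent, and put $w_i=B_i\prod_{j<i}(1-B_j)$. These are the Poisson–Dirichlet weights with parameters $(m,0)$, in size-biased order. Define $Y_m=\sum_iw_i^2$, which has mean $1-m$.

**Theorem 1.** *Assume (5), and take $K$ priors with levels $1<D_1<\dots<D_K<s$. Their risk estimates satisfy*
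$$\Big(\frac{\mathrm{SURE}_k}{n}\Big)_{k\le K}\ \xrightarrow{d}\ \Big(D_k-1+D_k\Big(1-\frac{D_k}{s}\Big)\big(1-Y_{1/D_k}\big)\Big)_{k\le K},$$
*where $Y_{1/D_1},\dots,Y_{1/D_K}$ are independent. Their risks satisfy $\mathbb EL_k/n\to\kappa D_k$.*

Appendix A.4 gives the proof. When $Y_{1/D}$ is near one, a single fit holds almost all the posterior mass. SURE is then close to Mallows' $C_p$ for that fit, and charges nothing for the search among $e^{cn}$ supports. Unbiasedness is restored on other data sets, where SURE is too large.

### 3.1 The Effect of Minimizing SURE

Because the levels behave independently, a search over $\nu$ finds one at which a single fit dominates.

**Theorem 2.** *Assume (5). For the Bridge prior under (7), the horseshoe and the spike-and-slab, and for every $M>0$,*
$$\lim_{n\to\infty}\ \inf_{\nu\in\mathcal I_n}\frac{\mathbb EL(\nu)}{n}=\kappa,\qquad \liminf_{n\to\infty}\frac{\mathbb EL(\hat\nu)}{n}\ge2\kappa.$$

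**Corollary 1.** *Given $M,\eta>0$, there is $\alpha_0>0$ such that, for each fixed $\alpha<\alpha_0$ and $p=\lceil n\exp(\alpha^{-1/2})\rceil$,*
$$\liminf_{n\to\infty}\frac{\mathbb EL(\hat\nu)}{\inf_{\nu\in\mathcal I_n}\mathbb EL(\nu)}\ge2-\eta.$$

Both are proved in Appendix A.5. The signal is dense and the prior is sparse, but the excess risk is entirely due to tuning. A fixed penalty with level just above one nearly attains the Bayes risk. For $M>1$, the tuned estimator is worse than returning $y$ itself.

## 4 The Worst Case over Designs

We now fix any $\alpha\in(0,1)$ and let $X$ and $\mu=X\beta_0$ be deterministic. Let $\mathcal D_n(\rho)$ consist of the pairs $(X,\mu)$ for which $p$, $\|\mu\|$ and $\max|X_{ij}|$ are at most $e^{\sqrt n}$, and
$$\inf_{\nu\in\mathcal I_n}\mathbb EL(\nu)\le\rho n.$$

**Theorem 3.** *For every $\alpha\in(0,1)$ and $\rho\in(0,1]$,*
$$\lim_{n\to\infty}\ \sup_{(X,\mu)\in\mathcal D_n(\rho)}\frac{\mathbb EL(\hat\nu)}{n}=1+\rho+\sqrt{1+4\rho}.$$
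*The upper bound also holds for selection among any $e^{o(n)}$ priors whose oracle risk is at most $\rho n$. The lower bound is approached by designs with $p=O(n^2)$ and entries of size $O(n^{36/\alpha})$.*

The proof is in Appendices A.6–A.8. Letting $\rho\to0$ slowly gives problems with oracle risk $o(n)$ and tuned risk $(2+o(1))n$, although least squares has risk at most $n$. At $\rho=1$ the constant is $2+\sqrt5$.

For any prescribed accuracy, the lower bound holds for every search set containing a certain bounded number of values of $\nu$. On a grid of bounded size, the results of Bellec and Zhang (2021) give excess risk $o(n)$ whenever $\alpha\ge1$. For such grids, $\alpha=1$ is therefore the exact boundary for a guarantee that holds under all designs.

## 5 Conclusion

The formula (2) is unbiased for every prior, but for $\alpha<1$ it need not be consistent, and minimizing it can cost a constant multiple of $n$. This happens on i.i.d. Gaussian designs. In the worst case, each non-convex Bridge family is as difficult for SURE as any subexponential family of priors.

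Our results are asymptotic. They concern the exact posterior moments, which the Monte Carlo formulas of Loría and Bhadra (2022) target, rather than their approximation with a fixed number of draws. Two questions remain open. One is whether the factor two in Theorem 2 is exact. The other is whether tuning also fails on Gaussian designs for $\alpha$ close to one, where our examples are specially constructed.

## Appendix A: Proofs

Let $Z=\int e^{-\|r\|^2/2}\,d\pi(\beta)\le1$. Since $\langle e^{\|r\|^2/2}\rangle=1/Z$,
$$\langle\|r\|^4\rangle\le C\{1+\log(1/Z)\}^2.\tag{8}$$
Under (1), $\nu|\beta_j|^\alpha\sim\mathrm{Gamma}(1/\alpha,1)$. If $A\ge2$ bounds $n$, $p$, $1/\alpha$, $1/\nu$ and $\max|X_{ij}|$, then integrating over $\|\beta\|_\infty\le A^{-3}$ gives
$$\log(1/Z)\le\|y\|^2+C\alpha^{-1}p\log A.\tag{9}$$
We also use the standard fact that the singular values of an $m\times k$ standard Gaussian matrix, $k\le m$, lie within $\sqrt k+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$.

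### A.1 Proof of Lemma 1

Put $z=(y-\mu)/\sqrt s$ and $v=\theta-\mu$. Let $g(a)$ be the nonnegative root of $b+sb^2=a$. It is increasing and concave. Fix $\xi$ small and $A'$ large, and divide $\{\|v\|^2\le A'n\}$ into finitely many shells, each contained in a set $\{a_1-\xi\le\|v\|^2/n\le a_1\}$.

For one prior and one shell of positive mass, let
$$F(t)=\log\int_{\text{shell}}e^{tz^Tv-\|v\|^2/2}\,d\pi,$$
and let $\langle\cdot\rangle_t$ be the corresponding average. At $t=\sqrt s$, this is the posterior conditioned on the shell. By Gaussian integration by parts and Cauchy–Schwarz, $x(t)=\mathbb EF'(t)/n$ satisfies
$$x(t)=\frac tn\,\mathbb E\big[\langle\|v\|^2\rangle_t-\|\langle v\rangle_t\|^2\big]\le t\{a_1-x(t)^2\}.$$
Hence $x(t)\le\sqrt s\{g(a_1)+\xi\}$ on $[\sqrt s,\sqrt s+h]$, for some $h>0$ that does not depend on the prior. Each $F(t)$ is $t\sqrt{a_1n}$-Lipschitz in $z$. By Gaussian concentration, outside a rare event,
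$$F(\sqrt s+h)-F(\sqrt s)\le hn\sqrt s\,\{g(a_1)+2\xi\}.$$
Apply Markov's inequality to $e^{hz^Tv}$ on each shell. The set
$$\mathcal B=\Big\{\|v\|^2\le A'n,\quad \frac{z^Tv}{n\sqrt s}>g\Big(\frac{\|v\|^2}n+\xi\Big)+3\xi\Big\}$$
then has posterior mass at most $e^{-hn\sqrt s\,\xi}$. A union bound covers $e^{o(n)}$ priors.

For the Bridge family, Jensen's inequality and (9) give, when $\|z\|^2\le2n$,
$$\Big|\frac{d\langle1_{\mathcal B}\rangle}{d\log\nu}\Big|\le\nu\langle\|\beta\|_\alpha^\alpha\rangle\le2\log(2^{p/\alpha}/Z)\le e^{C\sqrt n}.$$
For the other two families this derivative is at most $2p$, because the log prior density of each coordinate is 1-Lipschitz in $\log\nu$. A grid in $\log\nu$ of mesh $e^{-n^{2/3}}$ has $e^{o(n)}$ points. So $\langle1_{\mathcal B}\rangle=o(1)$ uniformly on $\mathcal I_n$.

Suppose that $a\le A$ and $\|z\|^2\le(1+\xi)n$. The set $\mathcal B\cup\{\|v\|^2>A'n\}$ has posterior mass at most $A/A'+o(1)$. Using Cauchy–Schwarz on this set and concavity off it,
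$$b\le g(a+\xi)+3\xi+C\sqrt{A\{A/A'+o(1)\}}.$$
This gives (4) when $b\ge0$. When $b<0$, use $sb^2\le a\|z\|^2/n$. ∎

### A.2 Proof of Lemma 2

For the Bridge prior, take $\nu=(1+\gamma)/\alpha$, where $\gamma>0$ solves $\gamma-\log(1+\gamma)=\alpha D\Lambda$. By (7), for $D$ close to one and large $n$, we have $\sqrt\alpha\le\gamma\le\gamma_0<2$. The density of $\log|\beta_j|$ is
$$h(u)=\alpha\nu^{1/\alpha}\exp(u-\nu e^{\alpha u})/\Gamma(1/\alpha).$$
Stirling's formula gives $\log h(0)=-D\Lambda+O(\log(1/\alpha))$. The function $\log h$ is concave with slope $-\gamma$ at zero, so
$$\int\min(e^{2u},1)h(u)\,du\le h(0)\{(2-\gamma)^{-1}+\gamma^{-1}\}=e^{-D\Lambda+o(\Lambda)}.$$
Its slope is bounded on $[0,\log\Lambda]$, and the density of $\beta_j$ decreases in $|\beta_j|$. This gives the second part of (6).

For the other two families take $\nu=e^{D\Lambda}$. The spike-and-slab case is immediate. The horseshoe with unit scale has a symmetric unimodal density of order $t^{-2}$ at infinity. After rescaling, the integral in (6) is therefore $O(1/\nu)$, and the density on the stated interval is at least $c/(\nu\Lambda^2)$. ∎

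### A.3 Proof of Lemma 3

**Step 1: change of measure.** Given $X$, we have $y\sim\mathcal N(0,\Sigma)$ with $\Sigma=I+(Mn/p)XX^T$. Outside a rare event, $\|\Sigma-sI\|_{\mathrm{op}}\le C(n/p)^{1/4}$ and $\|y\|^2\le2sn$. Let $\mathbb P_0$ be the law under which $y\sim\mathcal N(0,sI)$ is independent of $X$. Off that rare event, $d\mathbb P/d\mathbb P_0\le e^{o(n)}$. Thus events that are rare under $\mathbb P_0$ are rare under $\mathbb P$.

We work under $\mathbb P_0$, conditionally on $y$. We may assume that $\hat s=\|y\|^2/n$ lies in a fixed compact subset of $(D,\infty)$. The function
$$\psi(d)=\frac d2+\frac D2\log\frac{\hat s}d$$
has its unique minimum at $d=D$.

**Step 2: a lower bound on $Z$.** Fix a small $\xi>0$. Split the columns into $k=\lceil(n/2\Lambda)\log(\hat s/D)\rceil$ groups, each of size at least $e^\Lambda$. Put $\zeta^2=2(1-\xi)\Lambda/n$.

Start from the residual $u=y$ and visit the groups in order. If a group contains a column $x$ with $x^Tu\ge\zeta\|u\|$ and $\|x\|^2\le1+\xi$, replace $u$ by $u-\zeta\|u\|x$. This multiplies $\|u\|^2$ by at most $1-(1-\xi)\zeta^2$.

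Each group is independent of the current residual, so it fails with probability at most $\exp(-e^{\xi\Lambda/2})$. It is therefore rare for more than $\xi k$ groups to fail. Otherwise we obtain at most $k$ coefficients, each $O(\sqrt\Lambda)$, whose residual has $\|u\|^2\le(D+C\xi)n$.

On the chosen coordinates, bound the prior below by $e^{-D\Lambda-o(\Lambda)}$ times the uniform law on unit intervals centered at these coefficients. Restrict the other coordinates to $[-1,1]$. By (6), the resulting product measure has mass at least $e^{-D\Lambda k-o(n)}$, and its coordinate variances sum to $o(n)$. Outside a rare event, all columns have squared norm at most 2. Jensen's inequality then gives
$$Z\ge\exp\{-n\psi(D)-C\xi n\}.\tag{10}$$

**Step 3: the support and the small coefficients.** By (6), $\pi(|\beta_j|>1/\Lambda)\le e^{-D\Lambda+o(\Lambda)}$. So $\{|S|>Cn/\Lambda\}$ has prior mass at most $e^{-(D-1)Cn+o(n)}$. For large $C$, this is negligible compared with (10).

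Since $e^x\le1+2x$ on $[0,1]$, the prior mean of $\exp(\Lambda^2\|\beta_{S^c}\|^2)$ is $e^{o(n)}$. Hence $\|\beta_{S^c}\|^2\le n/\Lambda$ outside prior mass $e^{-\Lambda n+o(n)}$. For each such $\beta$,
$$\mathbb P_0\big(\|X\beta_{S^c}\|^2>n/\sqrt\Lambda\big)\le e^{-cn\sqrt\Lambda}.$$
By Fubini's theorem and (10), these exceptions are rare for a posterior draw. We discard them.

**Step 4: a fractional moment.** Put $d_S=\|y-P_Sy\|^2/n$ and $W_S=e^{-D\Lambda|S|-nd_S/2}$. The remaining $\beta$ satisfy
$$\|r\|^2\ge nd_S+\min\big(\|X\beta_S-P_Sy\|^2,\eta n\big)-o(n).$$
So a support $S$ contributes at most $e^{o(n)}W_S$ to $Z$. The part on which the last inequality of the lemma fails contributes at most $e^{-\eta n/2+o(n)}W_S$.

For a fixed nonempty $S$ of size $k\le Cn/\Lambda$, the ratio $d_S/\hat s$ has the $\mathrm{Beta}((n-k)/2,k/2)$ law and is independent of $X_S^TX_S$. In particular, $\mathbb P_0(d_S\le d)\le e^{o(n)}(d/\hat s)^{(n-k)/2}$, a bound that also holds for empty $S$. Partitioning $[0,\hat s]$ into short intervals gives, for any interval $J$,
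$$\mathbb E_0\big[e^{-nd_S/(2D)}1\{d_S\in J\}\big]\le\exp\big\{-n\inf_J\psi/D+o(n)\big\}.$$
Call $S$ bad if $|d_S-D|>\eta$ or $\|X_S^TX_S-I\|_{\mathrm{op}}>\eta$. The second event is rare for each $S$. Also,
$$\sum_{|S|\le Cn/\Lambda}e^{-\Lambda|S|}\le\sum_{k\le Cn/\Lambda}\frac{n^k}{k!}=e^{o(n)}.$$
It follows that, for some $c_\eta>0$,
$$\mathbb E_0\sum_SW_S^{1/D}\le e^{-n\psi(D)/D+o(n)},\qquad \mathbb E_0\sum_{S\text{ bad}}W_S^{1/D}\le e^{-n\psi(D)/D-c_\eta n}.$$
Apply Markov's inequality with a factor $e^{\xi n}$, and use $\sum W_S\le(\sum W_S^{1/D})^D$. For $\xi$ small in terms of $\eta$, comparison with (10) proves the last three inequalities. ∎

### A.4 Proof of Theorem 1

Condition each prior on $\|\beta\|^2\le sn$. By Lemma 3, a posterior draw violates this bound only rarely. Restricting the original prior to $[-1,1]^p$ gives $\log(1/Z)\le\|y\|^2+\|X\|_F^2+o(n)$. So, by (8), the conditioning changes SURE by $o(1)$ in $L^1$. After conditioning, all quantities below have moments polynomial in $n$, and rare events may be ignored in expectations.

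**Step 1: the limiting arrays.** Given the data, take infinitely many independent draws from each of the $K$ posteriors. For a draw $i$, write $D_i$ for its level and $G_i=s-D_i$. Define
$$R_{ij}=(\beta^i)^T\beta^j/n,\qquad T_{ij}=(\theta^i)^Tr^j/n.$$
By Lemma 3, the quantities $\|\beta^i\|^2/n$, $\|\theta^i\|^2/n$ and $y^T\theta^i/n$ tend to $G_i$. Similarly, $\|r^i\|^2/n$ and $y^Tr^i/n$ tend to $D_i$.

Pass to a subsequence along which the arrays converge in distribution, and keep the notation $R,T$ for their limits. These are bounded and exchangeable within each level, with $R_{ii}=G_i$ and $T_{ii}=0$. They have three more properties.

(a) *$R_{ij}\ge0$.* Lemma 3 gives $\|\beta^i-(X^Ty)_{S_i}\|=o_P(\sqrt n)$. Hence $(\beta^i)^T\beta^j=\|(X^Ty)_{S_i\cap S_j}\|^2+o_P(n)$.

(b) *If $D_i<D_j$, then $T_{ij}\ge D_j-\sqrt{D_iD_j}>0$.* This follows from $\theta^i=y-r^i$ and Cauchy–Schwarz.

(c) *Within a level, $\sqrt T$ is a pseudometric, and $T_{ij}=0$ implies $R_{ij}=G_i$.* Indeed, $T_{ij}$ is the limit of $\|\theta^i-\theta^j\|^2/(2n)$. It remains to check that, outside a rare event, $\|Xv\|\ge c\|v\|$ for all $v$ with at most $2Cn/\Lambda$ nonzero entries. There are $e^{O(n)}$ such supports, so all the corresponding submatrices have norm at most a constant $C'$. For a unit vector $v$, $\mathbb P(\|Xv\|\le2c)\le(2c\sqrt e)^n$. On each support, a $(c/C')$-net of the sphere has $e^{o(n)}$ points. A union bound with $c$ small proves the claim.

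Write $i\sim j$ when two draws have the same level and $T_{ij}=0$. We call the equivalence classes *clusters*.

**Step 2: integration by parts in the design.** Fix a finite set $\mathcal F$ of draws. Let $f$ be a bounded smooth function of their entries in $R$ and $T$, with bounded derivatives. For $l\in\mathcal F$, let $l'$ be a new draw at the same level. We claim that, for $i,j\in\mathcal F$, the limits satisfy
$$G_i\,\mathbb Ef=\mathbb E\Big[f\sum_{l\in\mathcal F}D_l(R_{il}-R_{il'})\Big],\tag{11}$$
$$\mathbb E\big[f(G_j-T_{ji}-R_{ij})\big]=\mathbb E\Big[f\sum_{l\in\mathcal F}(T_{jl}R_{il}-T_{jl'}R_{il'})\Big].\tag{12}$$

To prove this at finite $n$, take $w=y$ or $w=\theta^j$. Integrate $\langle f\,w_a\beta^i_b\rangle$ by parts in $X_{ab}$, holding $y$ fixed. Then sum over $a,b$ and divide by $n^2$.

The derivative of the log density of $(X,y)$ in the direction $w(\beta^i)^T$ is
$$-n\,w^T\theta^i+\frac{Mn}{p}\,w^T(\Sigma^{-1}yy^T\Sigma^{-1}-\Sigma^{-1})\theta^i.$$
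The second term is $O(n^3/p)=o(n^2)$. The derivative of $f$ in this direction is $O(n)$. The divergence of the field $w(\beta^i)^T$ is zero for $w=y$, and is $n^2R_{ij}$ for $w=\theta^j$. Finally, the normalized posterior of draw $l$ contributes
$$(w^Tr^l)\,(\beta^i)^T\beta^l-(w^Tr^{l'})\,(\beta^i)^T\beta^{l'}.$$
Taking limits gives (11) and (12). Each identity equates two finite signed measures, so both extend to bounded measurable $f$.

**Step 3: one level.** We drop the subscripts on $D$ and $G$. Take $\mathcal F=\{i\}$, $j=i$ and $f=1$ in (12). This gives $\mathbb E[T_{ii'}R_{ii'}]=0$. By (a) and (c), within a level,
$$R_{ij}=G\,1\{i\sim j\}.$$
Now take $\mathcal F=\{1,\dots,k\}$ in (11), and let $k_i$ be the size of the cluster of $i$ in $\mathcal F$. We obtain
$$\mathbb P(k+1\sim i\mid\text{entries indexed by }\mathcal F)=\frac{k_i-1/D}{k}.\tag{13}$$
This is the Chinese restaurant rule with parameters $(1/D,0)$. Its partition has infinitely many clusters, and their limiting frequencies, in order of appearance, are distributed as the weights $w_i$ of Section 3 with $m=1/D$ (Pitman, 2006, Theorem 3.2).

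Next take $\mathcal F=\{i,j\}$ in (12), with $f$ supported on $\{i\not\sim j\}$. By (13), on this event,
$$G-T_{ij}=GT_{ij}-2GT_{ij}\,\frac{1-1/D}{2}.$$
Since $G+D=s$, it follows that
$$T_{ij}=D(1-D/s)\,1\{i\not\sim j\}.\tag{14}$$

**Step 4: different levels.** Let $D_i<D_l$. Use (12) with $\mathcal F=\{i,l\}$, $j=i$ and $f=T_{il}R_{il}$. The left side vanishes, as do the terms within the level of $i$. By exchangeability,
$$\mathbb E(T_{il}R_{il}-T_{il'}R_{il'})^2=0.$$
So $T_{il}R_{il}$ takes the same value for every draw $l$ at the higher level.

If this value were positive, $R_{il}$ would be bounded away from zero on infinitely many clusters. But $R$ is a Gram array, and representatives of different clusters are orthogonal in it. This would contradict Bessel's inequality. By (b), we conclude that $R_{il}=0$.

The terms of (11) involving other levels therefore vanish. Thus (13) also holds conditionally on any finitely many draws at the other levels. The $K$ partitions are independent.

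**Step 5: conclusion.** At each level, $V=\langle\|\theta^1-\theta^2\|^2\rangle/(2n)$. Joint moments of these $K$ variables are expectations of products over disjoint pairs of draws. By Steps 3 and 4, the variables converge jointly to the independent limits $D_k(1-D_k/s)(1-Y_{1/D_k})$, whatever the subsequence.

Equation (3) gives the limit of SURE. Its mean converges as well, to $D_k-1+(1-D_k/s)=\kappa D_k$. Unbiasedness gives the limit of the risk. ∎

### A.5 Proof of Theorem 2 and Corollary 1

Given $(X,y)$, the vector $\mu$ is normal with mean $(I-\Sigma^{-1})y$ and covariance $I-\Sigma^{-1}$. So every estimator has risk at least $(\kappa-o(1))n$. Lemma 2 and Theorem 1, with $D\downarrow1$, give the matching bound for the oracle.

Fix a small $\eta$, and choose $K$ distinct levels in $[1+\eta,1+2\eta]$. Since $Y_m\ge B_1^2$, we have $\mathbb P(Y_{1/D}>1-\eta)\ge c_\eta>0$ throughout this interval. By Theorem 1,
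$$\limsup_n\mathbb P\{\mathrm{SURE}(\hat\nu)\ge4\eta n\}\le(1-c_\eta)^K.$$
As $K$ and $\eta$ are arbitrary, $\mathrm{SURE}(\hat\nu)\le o_P(n)$.

At $\hat\nu$, put $a=\langle\|\theta\|^2\rangle/n$ and $b=y^T\tilde y/(sn)$. By (3), $a$ is bounded in probability. Apply Lemma 1 under $\mathbb P_0$, with center zero and conditionally on $X$. Step 1 of Appendix A.3 transfers its conclusion to $\mathbb P$, so $a\ge b+sb^2-o_P(1)$. Direct expansion gives
$$\mathrm{SURE}(\hat\nu)/n=M-2sb+a+V,$$
$$\mathbb E[L(\hat\nu)\mid X,y]/n=\|\tilde y-\kappa y\|^2/n+\kappa+o_P(1)=M-2Mb+a-V+o_P(1).$$
In the sum of these two lines, $V$ cancels. The sum is at least
$$2(M-2Mb+sb^2)-o_P(1)\ge2(M-M^2/s)-o_P(1)=2\kappa-o_P(1).$$
Hence $\mathbb E[L(\hat\nu)\mid X,y]/n\ge2\kappa-o_P(1)$. This variable is nonnegative, so the theorem follows on taking expectations.

If the corollary failed, there would be $\alpha_j\to0$ and increasing $n_j\ge\exp(\alpha_j^{-1/2})$ at which the ratio is below $2-\eta$. Along this sequence, $p\le n^2$ and $\Lambda\sim\alpha^{-1/2}$, so (7) holds. This contradicts the theorem, whose proof applies along any sequence of sample sizes. ∎

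### A.6 Priors whose Posteriors Collapse

The lower bound in Theorem 3 needs two lemmas. The first builds a bounded number of discrete priors, one of which is likely to have a nearly degenerate posterior. The second places these priors on a Bridge path.

Fix an integer $\ell$ and a prime $B$, and let $n_0=q\ell$. A *code* consists of a map $v:\mathbb F_B\to\mathbb R^\ell$, a matrix $H\in\mathbb F_B^{q\times q}$ and a vector $h\in\mathbb F_B^q$. Its *words* are the solutions of $H\sigma=h$, and we require that there is at least one. A word represents the vector $v(\sigma)=(v(\sigma_1),\dots,v(\sigma_q))\in\mathbb R^{n_0}$. Given $e\sim\mathcal N(0,I_{n_0})$, the *code posterior* gives each word mass proportional to $\exp(-\|e-v(\sigma)\|^2/2)$.

**Lemma 4.** *Fix $b,\eta>0$ and put $a=b+b^2$. For every sufficiently large $\ell$, there are $B$, $K$ and a map $v$ with $\|v(\cdot)\|^2\equiv a\ell$ for which the following holds. For all large $q$, there are $K$ codes with this map such that, with probability at least $1-\eta$:*

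*(i) every word of every code has $e^Tv(\sigma)\le(b+\eta)n_0$;*

*(ii) some code posterior gives mass at least $1-\eta$ to one word with $e^Tv(\sigma)\ge(b-\eta)n_0$.*

*Proof.* Fix $t\in(0,1)$. Tilt the uniform law of $x$ on the sphere of radius $\sqrt{a\ell}$ by $\exp(te_1^Tx)$, where $e_1\sim\mathcal N(0,I_\ell)$. The cosine $u$ between $x$ and $e_1$ has density proportional to
$$(1-u^2)^{(\ell-3)/2}\exp\big(t\sqrt{a\ell}\,\|e_1\|u\big).$$
By Laplace's method, the mean of $e_1^Tx/\ell$ tends, as $\ell\to\infty$, to the positive root of $b_t=t(a-b_t^2)$. Also $b_t\to b$ as $t\uparrow1$. Fix $t$ near one and $\ell$ large, and approximate the uniform law by $B$ distinct points $v(\cdot)$. The corresponding mean $b'$ can then be made to satisfy $|b'-b|\le\eta/2$.

Put $E(\sigma)=e^Tv(\sigma)$, and let $P_t(\sigma)=e^{tE(\sigma)}/Z_t$ be the tilted product law on $\mathbb F_B^q$. Let $\bar E$ be the mean of $E$ under $P_t$. The entropy $\log Z_t-t\bar E$ is a sum of $q$ bounded i.i.d. variables with mean $\mathsf h\in(0,\log B)$. Set $d=\lfloor q\mathsf h/\log B\rfloor$, and define $E_0$ by
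$$Z_te^{-tE_0}=B^d\sqrt q.$$
On an event for $e$ of probability at least $1-\eta/3$, we have $|E_0-\bar E|\le C\sqrt q$ and $E_0=(b'+o(1))n_0$. We may also require that, under $P_t$, the summands of $E$ have total variance of order $q$ and total third absolute moment $O(q)$.

Fix such an $e$. By the Berry–Esseen theorem, $P_t(E\in J)\le C/\sqrt q$ for every unit interval $J$. The same theorem gives a constant $w$ such that, for each fixed $x$ and large $q$,
$$P_t(E_0+x<E\le E_0+x+w)\ge1/\sqrt q.$$

Form a code from $d$ uniformly random affine equations, leaving the other rows zero. The events that $\sigma$ is a word are pairwise independent, each with probability $B^{-d}$. The expected number of words with $E\in J$ is
$$\sqrt q\int_{E\in J}e^{-t(E-E_0)}\,dP_t.$$
Summing over unit intervals and using $0<t<1$, we obtain three bounds:

- The expected number of words above $E_0+x$ is at most $Ce^{-tx}$.
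- The expected sum of $e^{E-E_0-x}$ over the remaining words is at most $Ce^{-tx}$.
- The expected number of words in the window $(E_0+x,E_0+x+w]$ is at least $e^{-t(x+w)}$.

By pairwise independence, the first two bounds remain valid for the other words after conditioning on a given $\sigma$ being a word. Choose $x$ with $Ce^{-tx}(1+1/\eta)\le1/2$. Given that $\sigma$ in the window is a word, with probability at least $1/2$ it is the only word above $E_0+x$ and has posterior mass at least $1-\eta$. These events are disjoint for different $\sigma$. So (ii) holds for this code with probability at least $e^{-t(x+w)}/2$.

With a large constant number $K$ of independent codes, (ii) fails with probability at most $\eta/3$. The first bound with $x=\sqrt q$ gives (i) with probability tending to one. Since $B^{q-d}\to\infty$, Chebyshev's inequality shows that all the codes have words, with probability tending to one. Fubini's theorem now gives a deterministic choice of codes. ∎

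### A.7 Placing Codes on a Bridge Path

Let $q=\lfloor(n-1)/(\ell+4)\rfloor$. Write $e$ and $\theta^\circ$ for the first $n_0$ coordinates of $\varepsilon$ and $\theta$. Write $\varepsilon'$ and $r'$ for the remaining coordinates of $\varepsilon$ and $r$. The event
$$\mathcal E=\{\|\varepsilon\|^2\le2n,\ \|\varepsilon'\|^2\le10n/\ell\}$$
has a rare complement.

**Lemma 5.** *Fix $\alpha\in(0,1)$, $\ell$, $B$ and maps $v_1,\dots,v_K$, where $v_K\equiv(\Delta,\dots,\Delta)$ with $\Delta>0$. For large $n$ and any codes $(v_k,H_k,h_k)$, there is a pair $(X,\mu)$ with $p=O(n^2)$, entries $O(n^{36/\alpha})$, and $\mu$ in the column space of $X$ and zero on the first $n_0$ rows. It has the following properties uniformly on $\mathcal E$, where $C$ is an absolute constant.*

*(a) At deterministic values $\nu_k\in\mathcal I_n$, the posterior of $\theta^\circ$ can be coupled with $v_k(\sigma)$ under the $k$th code posterior, with mean squared distance $o(n)$. Also $\langle\|r'\|^2\rangle\le Cn/\ell$ there.*

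*(b) For every $\nu>0$, either $\mathrm{SURE}(\nu)\ge(1-C/\ell-C/\Delta^2)n$, or the posterior mean squared distance from $\theta^\circ$ to the set of vectors represented by words is $o(n)$.*

*Proof.* **Step 1: the design.** Put $N=n^4$, $\Omega=N^{9/\alpha}$ and $U=q\log J$, where $J$ is a large fixed integer. By rescaling columns, we may use coefficients $f$ and $x\in\mathbb R^{n_0}$ with prior proportional to
$$\exp\Big(-\nu\sum_jc_j|f_j|^\alpha-\tau\sum_i|x_i|^\alpha\Big),\qquad \tau=\nu/N^5.$$
The coordinates of $f$ form $2q+1$ groups:

- One selector group has a coordinate for each $k\le K$, with weight $c=1+\delta_k$, where $\delta_k=3^kU/N^8$.
- Each of $q$ symbol groups has $J^k$ coordinates labeled $(k,\sigma)$, for each $k\le K$ and $\sigma\in\mathbb F_B$.
- Each of $q$ slack groups has a coordinate for each $z\in\{0,\dots,qB\}$.

All other weights $c_j$ equal one. A *configuration* $\omega$ is a 0–1 vector with a single 1 in each group. It records labels $k$, $(k_i,\sigma_i)_{i\le q}$ and $(z_i)_{i\le q}$. Identifying $\mathbb F_B$ with the integers $0,\dots,B-1$, put
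$$W\omega=\big(v_{k_i}(\sigma_i)\big)_{i\le q},\qquad W'\omega=n\Big(k_i-k,\ \ \sum_j(H_{k_j})_{ij}\sigma_j-(h_k)_i-Bz_i\Big)_{i\le q}.$$
Each term depends on one group only. So these formulas define matrices $W$ and $W'$, whose columns have norm $O(n^2)$.

Call $\omega$ *valid* if $W'\omega=0$. Valid configurations encode words, and each word of code $k$ has $J^{kq}=e^{kU}$ of them. Invalid configurations have $\|W'\omega\|\ge n$. Define the design by
$$\theta=\big(Wf+x,\ \ W'f,\ \ \Omega\cdot(\text{group sums of }f)\big),$$
padded with zero rows. Let $\mu$ equal $\Omega$ on the $2q+1$ sum rows and zero elsewhere. It is attained by any valid $f=\omega$ with $x=-W\omega$.

**Step 2: one-dimensional facts.** Let $t$ have density proportional to $\exp\{-(z-t)^2/2-\tau|t|^\alpha\}$. Since $\big||t|^\alpha-|z|^\alpha\big|\le1+|t-z|$, uniformly in $z$,
$$\mathbb E(z-t)^2\le C\ \text{ if }\tau\le1,\qquad \operatorname{Var}t\to1\ \text{ as }\tau\to0.\tag{15}$$
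The prior is a normal scale mixture (West, 1987). Given the scale, $t\sim\mathcal N((1-\lambda)z,1-\lambda)$ for some $\lambda\in(0,1)$. So, for every $\tau$,
$$\mathbb E(z-t)^2+\operatorname{Var}t\ge\mathbb E[\lambda^2z^2+2(1-\lambda)]\ge2-z^{-2}.\tag{16}$$
The marginal likelihood $\phi(z)$, normalized by $\phi(0)=1$, is a mixture of the functions $e^{-\lambda z^2/2}$. Hence $e^{-z^2/2}\le\phi(z)\le1$.

**Step 3: extreme penalties.** Given $f$, the $x_i$ are independent and have the form in Step 2. If $\nu\le N^4$, then (15) gives $nV\ge(1-o(1))n_0$. By (2), the first alternative of (b) holds.

Let $\nu\ge N\Omega$, and suppose that $\langle\|r\|^2\rangle\le2n$. Differentiating the normalizing integral under dilation of $\beta$ gives
$$\langle r^T\theta\rangle=\alpha\nu\langle\|\beta\|_\alpha^\alpha\rangle-p.$$
The left side is at most $\langle r^Ty\rangle=O(n\Omega)$. With posterior probability at least $1/2$, the selector sum exceeds $1/2$, so the right side is at least $\alpha N\Omega/4-p$. This is a contradiction, so $\mathrm{SURE}(\nu)\ge n$.

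From now on $N^4\le\nu\le N\Omega$. By (8) and (9), sets of exponentially small posterior mass may be ignored in second moments.

**Step 4: one large coefficient in each group.** Let $Q$ be the posterior of $f$ given the sum rows alone. It is a product over groups. In one group, put $P=\sum c_j|f_j|^\alpha$ and $T=\nu(1+\delta_K)+3N$.

Integrating over a cube of side $n^{-C}$ around a coordinate vector, with $C$ large, bounds the normalizing integral below by $e^{-T+3N-o(N)}$. The set $\{\nu P>T\}$ contributes at most
$$e^{1-T}\int e^{-\nu P/T}\,df\le e^{-T+O(p)}.$$
The set on which the squared residual of the sum row exceeds $2T$ contributes at most $e^{-T}$. Off these two sets,
$$\sum|f_j|^\alpha\le1+O(N^{-3}),\qquad \sum f_j=1+O(N^{-3}).$$
Here we use $\alpha<1$. The inequality $\sum|f_j|\le(\max|f_j|)^{1-\alpha}\sum|f_j|^\alpha$ forces $\max|f_j|\ge1-O(N^{-3})$. So the group lies within $\ell_1$ distance $O(N^{-3})$ of a coordinate vector.

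Define the *cell* of $\omega$ as the set on which every group is within $\ell_1$ distance $N^{-2}$ of $\omega$. The cells have total $Q$-mass at least $1-e^{-2N}$. On a cell, $Wf$ and $W'f$ are within $O(n^{-5})$ of their values at $\omega$. By symmetry, the $Q$-mass of a cell depends only on its selector label.

The full posterior of $f$ is $Q$ reweighted by
$$\Psi(f)=e^{-\|\varepsilon''-W'f\|^2/2}\prod_i\phi\big(e_i-(Wf)_i\big)\le1,$$
where $\varepsilon''$ is the noise in the rows of $W'$. We have $\Psi\ge e^{-O(n)}$ on valid cells and $\Psi\le e^{-n^2/4}$ on invalid ones. There are $e^{O(n\log n)}$ cells, and every selector label has a valid one. So the valid cells carry all but an exponentially small part of the posterior.

**Step 5: the penalty selects the code.** Suppose also that $\nu\le N^8$. In the selector group, near the $k$th coordinate vector, we have $4|f_j|\le|f_j|^\alpha$ for $j\ne k$. It follows that
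$$P\ge(1+\delta_k)\Big|\sum f_j\Big|^\alpha\ge1+\delta_k-2\Big|\sum f_j-1\Big|.$$
Since $\nu\le\Omega$, the Gaussian factor of the sum row absorbs the last term. The integrand on this neighborhood is thus at most $e^{-\nu(1+\delta_k)+O(n)}$, and a small cube gives a matching lower bound on its integral. Each code has between $1$ and $B^q$ words. So the posterior mass of code $k$ is proportional to
$$\exp\{kU-\nu\delta_k+O(n)\},$$
where the implied constant does not depend on $J$.

At $\nu_k=3^{-k}N^8$, code $j$ has leading exponent $U(j-3^{j-k})$. This is largest at $j=k$, by at least $U/3$. For $\nu\le N^7$, code $K$ leads by $U-o(1)$. Choose $J$ so large that, in each case, the leading code has mass at least $1-e^{-n}$.

**Step 6: conclusion.** If $N^4\le\nu\le N^7$, code $K$ dominates. Given $f$ in one of its cells, all but $Cn/\Delta^2$ indices satisfy $|e_i-(Wf)_i|\ge\Delta/2$. Equations (3) and (16), with the law of total variance, give the first alternative of (b).

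If $N^7\le\nu\le N\Omega$, then $\tau\ge N^2$. The prior mass of $\{\sum|x_i|^\alpha>1/N\}$ is at most $2^{n/\alpha}e^{-N/2}$. Given $f$ in a valid cell, the normalizing constant for $x$ is at least $e^{-O(n)}$. So $\|x\|\le1/N$ outside exponentially small posterior mass. This gives the second alternative of (b).

On a valid cell of code $k$ with $\|x\|\le1/N$, the likelihood of the first $n_0+2q$ rows is a common constant times $(1+o(1))e^{-\|e-v_k(\sigma)\|^2/2}$. With Step 5, this gives the coupling in (a).

It remains to bound $r'$ at $\nu_k$. Outside the sum rows, its posterior mean square is at most $\|\varepsilon'\|^2+o(1)$. For a sum row $i$, take a column $X_j$ of its group and condition on all other coefficients. Since $\nu_k\|X_j\|^{-\alpha}\le1$, (15) gives $\langle(X_j^Tr)^2\rangle\le C\|X_j\|^2$. The vector $X_j/\|X_j\|$ is within $O(n^2/\Omega)$ of the $i$th coordinate vector and vanishes on the other sum rows. Hence $\langle r_i^2\rangle\le C$, and there are $2q+1$ sum rows. ∎

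### A.8 Proof of Theorem 3

**Upper bound.** Use the notation of Lemma 1 with $s=1$, evaluated at the selected prior. Put $u=\{\mathrm{SURE}(\hat\nu)-\|\varepsilon\|^2+n\}/n$. Then
$$u=a-2b+V,\qquad L(\hat\nu)/n=a-V\le u+2b.$$
By minimality and unbiasedness, $\mathbb Eu\le\rho$. Since $|b|\le\|\varepsilon\|\sqrt{a/n}$, we have $u\ge-\|\varepsilon\|^2/n$ and $a\le2u+4\|\varepsilon\|^2/n$. Thus $\mathbb Ea$ is bounded, and $b$ is uniformly integrable by Hölder's inequality.

Lemma 1 gives $u\ge b^2-b-o_P(1)$. Hence
$$b\le\tfrac12+\sqrt{(u+\tfrac14)_+}+o_P(1),$$
and the negative part of $u+\frac14$ tends to zero in $L^1$. By Jensen's inequality, $\mathbb Eb\le\frac12+\sqrt{\rho+1/4}+o(1)$. Therefore
$$\mathbb EL(\hat\nu)/n\le1+\rho+\sqrt{1+4\rho}+o(1).$$
The argument applies along any sequence in $\mathcal D_n(\rho)$, and to any family of $e^{o(n)}$ priors.

**Lower bound.** Choose $0<\rho_0<\rho_1<\rho$. Let $b>1$ solve $b^2-b=\rho_0$, and put
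$$a=b+b^2=1+\rho_0+\sqrt{1+4\rho_0},$$
so that $a-2b=\rho_0$. Take $\eta$ small and $\ell,\Delta$ large, and write $\xi=\eta+1/\ell$. Apply Lemma 5 to the codes of Lemma 4, followed by two codes with one word each. These two represent the constant vectors with entries $\sqrt{\rho_1}$ and $\Delta$.

At the penalty that selects the first constant vector, part (a) gives risk at most $(\rho_1+C/\ell+o(1))n\le\rho n$. The complement of $\mathcal E$ is negligible by (8) and (9). So $(X,\mu)\in\mathcal D_n(\rho)$.

With probability at least $1-\eta-o(1)$, the event $\mathcal E$ and the conclusions of Lemma 4 hold, $\|e\|^2=n_0+o(n)$, and $\sum e_i=o(n)$. We work on this event. At the penalty that selects the code in Lemma 4(ii), part (a) and Equation (3) give
$$\mathrm{SURE}\le(a-2b+O(\xi))n=(\rho_0+O(\xi))n,$$
where the implied constant depends only on $a$. The same bound holds at $\hat\nu$. Since $\rho_0<1$, the second alternative of (b) applies there.

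The vectors of Lemma 4 satisfy $\|e-v(\sigma)\|^2\ge(1+\rho_0-2\eta-o(1))n_0$. The two constant vectors have squared distance at least $(1+\rho_1-o(1))n_0$ from $e$. Let $w$ be the posterior probability at $\hat\nu$ that the represented vector nearest to $\theta^\circ$ is one of these two. Equation (3) gives
$$w(\rho_1-\rho_0)+n^{-1}\operatorname{tr}\operatorname{Var}(\theta^\circ\mid y)=O(\xi).$$
For small $\xi$, we have $w\le1/2$. So $\|\theta^\circ\|=\sqrt{an_0}+o(\sqrt n)$ with posterior probability at least $1/3$. Together with the variance bound, this gives
$$L(\hat\nu)\ge\|\langle\theta^\circ\rangle\|^2\ge\big(a-O(\sqrt\xi)\big)n.$$
Take expectations and let $n\to\infty$. Then let $\xi\to0$, and finally $\rho_0\uparrow\rho$. ∎
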